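# Federated Learning over Terahertz Links without Spectral Holes: One-Bit Arrays Dominate Every Beam Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over a wideband terahertz (THz) uplink, the noise in an unbiased aggregate is set by the harmonic mean of the subcarrier SNRs, so one beam-squint null can stop training. This paper shows that the hardware never forces such a null. For every beamformer with arbitrary amplitudes and phases on a uniform linear or planar array, we construct a beamformer with one-bit phases that has no null and retains a universal fraction of the gain, in all directions and at all frequencies simultaneously. Equivalently, every polynomial on the torus is dominated pointwise, up to a constant, by a normalized Littlewood polynomial of the same size. We then determine the smallest possible harmonic-mean penalty, up to universal constants, for any client geometry, bandwidth, absorption profile and jitter level. This yields the round complexity of unbiased averaging under the best beam and a square-root law for the bandwidth. For large arrays and generic directions, the exact cost of one-bit phases is $\pi^2/4$.

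## I. Introduction

THz links offer the bandwidth that FL needs for exchanging large models, but they rely on large antenna arrays. Phase shifters apply the same weights to all subcarriers, so the beam moves with frequency. Baydas and Akan [1] studied how this beam squint affects learning. Their convergence bound contains a sum of inverse squared gains, which diverges when a subcarrier meets a null. They concluded that bandwidth has a fundamental limit and that severe squint calls for biased aggregation. They also observed a collapse of accuracy under pointing jitter.

Those conclusions concern a beam steered at the carrier. To find the limit of the link itself, one must optimize over all beams. The difficulty is that a harmonic mean tolerates no exceptions: the pattern must be bounded below at every point swept by every client.

Squint can be reduced with additional hardware, such as delay lines [2], more RF chains [3] or movable antennas [4]. With phase shifters alone, quadratic phase profiles widen a beam over a sector [5], [6]. For many users, spectral factorization solves the far-field multicast problem on a linear array, but it needs amplitude control [7]. The general guarantee for semidefinite relaxation deteriorates with the number of constraints [8]. The loss from quantized phases is understood for a single narrowband link [9], [10].

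The closest results come from harmonic analysis. Balister, Bollobás, Morris, Sahasrabudhe and Tiba [11] constructed $\pm1$ polynomials whose modulus is constant up to a bounded factor, and a recent preprint [12] reduces the factor to $1+o(1)$. These are null-free beams with no array gain. The theorem of de Leeuw, Kahane and Katznelson [13], extended by Nazarov [14], gives bounded weights whose transform dominates any profile of small enough energy on the DFT grid. It does not give signs, and it allows nulls between grid points. We know of no earlier result that dominates an arbitrary pattern at every point, even with continuous phases.

This paper makes the following contributions:

- We prove that one-bit beams dominate every beam pattern pointwise, with a constant that depends only on the dimension of the array.
- We find the optimal harmonic-mean penalty up to such a constant. A single one-bit beam attains it and also keeps the jitter variance bounded.
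- We give upper and lower bounds on the rounds needed by unbiased averaging, which match when channel noise dominates.
- We derive the resulting bandwidth law and an exact large-array constant.

Sec. II sets up the model, and Sec. III states the domination theorem. Sec. IV applies it to learning, Sec. V gives the physical scaling laws, and Sec. VI concludes. All proofs are in the appendices.

## II. System Model

### A. Learning Problem

A server and $N$ clients minimize $f=\frac1N\sum_i f_i$ on $\mathbb R^d$. We assume:

- **A1:** $f$ is $L$-smooth and $f(w_0)-\inf f\le\Delta$.
- **A2:** The stochastic gradients $g_{i,t}$ of $f_i$ at $w_t$ are unbiased, independent given $w_t$, and have variance at most $\sigma^2$.
- **A3:** $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le G^2$ everywhere.

The downlink is error-free, and every client sends one stochastic gradient per round. The goal is
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\varepsilon. \tag{1}$$

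### B. Array and THz Channel

The server has one RF chain and a uniform array indexed by $\Lambda=\prod_{l=1}^D\{0,\dots,M_l-1\}$, where every $M_l\ge3$. The array is linear for $D=1$ and planar for $D=2$. Write $\mathbf M=(M_1,\dots,M_D)$, $M=|\Lambda|$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(y)=\exp(2\pi\mathrm iy)$. The array factor of $v\in\mathbb C^\Lambda$ is
$$A_v(\theta)=\sum_{k\in\Lambda}v_k\,e(k\cdot\theta),\qquad\theta\in\mathbb T^D.$$
An *ideal beam* is any $v$ with $\|v\|_2=1$. A *one-bit beam* has all entries equal to $\pm M^{-1/2}$. Every $b$-bit phase shifter can realize one-bit beams.

Client $i$ has a line-of-sight path with spatial frequency $\vartheta_i\in[-\frac12,\frac12]^D$ at the carrier $f_c$. For a linear half-wavelength array and arrival angle $\phi_i$, this is $\vartheta_i=\frac12\sin\phi_i$. The bandwidth is $B=\beta f_c$ with $\beta\le1$. Subcarrier $n\le N_c$ has frequency $\gamma_nf_c$, where $|\gamma_n-1|\le\beta/2$. Beam squint places the pair $(i,n)$ at the point $\theta_{i,n}=\gamma_n\vartheta_i$.

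Pointing errors $\xi_{i,t}\sim\mathcal N(0,\sigma_J^2I_D)$, with $0\le\sigma_J\le1$, are drawn independently for each client and round. After phase synchronization, the amplitude gain is
$$H^{(n)}_{i,t}=|A_v(\theta_{i,n}+\gamma_n\xi_{i,t})|,\qquad \mu_{i,n}=\mathbb EH^{(n)}_{i,t}.$$

### C. Aggregation and the THz Penalty

Each gradient is split over the subcarriers, with or without interleaving. From client $i$ on subcarrier $n$, the server receives $\alpha_{i,n}H^{(n)}_{i,t}g^{(n)}_{i,t}$ plus independent zero-mean noise of total variance $\sigma_n^2$. The numbers $\alpha_{i,n}>0$ are arbitrary and include transmit power, spreading loss and molecular absorption.

As in [1], the server compensates only the mean gain. It divides by $\alpha_{i,n}\mu_{i,n}$, averages over clients to obtain $\hat g_t$, and sets
$$w_{t+1}=w_t-\eta\hat g_t. \tag{2}$$
The beam affects (2) through the additive noise variance $\Phi$ and the multiplicative variance $\sigma_H^2$:
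$$\Phi(v)=\sum_{i,n}\frac{W_{i,n}}{\mu_{i,n}^2},\qquad W_{i,n}=\frac{\sigma_n^2}{N^2\alpha_{i,n}^2},\qquad\sigma_H^2(v)=\max_{i,n}\operatorname{Var}\frac{H^{(n)}_{i,t}}{\mu_{i,n}}.$$
Here $\Phi$ is the harmonic-mean penalty of [1], written with per-client amplitude gains.

Throughout, $c,C>0$ depend only on $D$, and $\asymp$ means equality up to such constants.

## III. Beam Patterns without Spectral Holes

### A. The Energy Budget

A *resolution* is an integer vector $m$ with $1\le m_l\le M_l$. Cutting axis $l$ of $\mathbb T^D$ into $m_l$ equal half-open intervals gives a family $\mathcal Q_m$ of $J_m=\prod_lm_l$ cells. For $\theta\in\mathbb T^D$ and bounded $S\ge0$, put
$$|\theta|_m=\max_l\,m_l\operatorname{dist}(\theta_l,\mathbb Z),\qquad\langle S\rangle_m=\frac1{J_m}\sum_{Q\in\mathcal Q_m}\sup_QS.$$
Let $\psi_\tau$ be the law $\mathcal N(0,\tau^2I_D)$, with $\psi_0$ the point mass. The following standard sampling estimate limits what any beam can do.

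**Lemma III.1 (Energy budget).** *Let $\tau\ge0$, and suppose that each axis has $m_l=M_l$ or $m_l\tau\ge1$. Then $\langle|A_v|^2*\psi_\tau\rangle_m\le14^D\|v\|_2^2$ for all $v\in\mathbb C^\Lambda$.*

### B. Pattern Domination

Our main theorem says that this budget is the only obstruction, even for one-bit beams.

**Theorem III.2 (Pattern domination).** *Let $m$ be a resolution, and let $S:\mathbb T^D\to[0,\infty)$ satisfy $\langle S\rangle_m\le1$. There is a one-bit beam $x$ such that, for all $\theta,\theta'\in\mathbb T^D$,*
$$|A_x(\theta)|^2\ge c\,\big(1+S(\theta)\big), \tag{3}$$
$$|A_x(\theta)|\le C\,(1+|\theta-\theta'|_m)^{D+1}\,|A_x(\theta')|. \tag{4}$$

Inequality (3) delivers the requested gain and excludes all nulls. By (4), a pointing error of one cell changes the gain by a bounded factor. The assumption $M_l\ge3$ cannot be dropped, since $1\pm e(\theta)$ has a zero.

The proof multiplies a flat beam from [11] by a zero-free function of large modulus. The resulting weights may be too large. As in [13], we clip them and treat the clipping error as a new target. However, the additive corrections used there can create nulls between grid points. The new ingredient is a random *twist* that never lowers the modulus and has mean-zero increments. It starts in quadrature, like the imaginary Riesz products of [15], and continues until it has randomized the sign. Twisting on growing scales keeps the phase regular through all iterations. The final weights are mostly close to signs, and discrepancy theory [16], [17] rounds them.

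### C. Consequences for Arbitrary Protocols

**Corollary III.3 (One-bit phases suffice).**

*(a) For every ideal beam $v$, possibly random, there is a fixed one-bit beam $x$ with*
$$|A_x(\theta)|^2\ge c\,\big(1+\mathbb E|A_v(\theta)|^2\big)\qquad\text{for all }\theta.$$

*(b) Suppose that $\sigma_J=0$, the directions are known, and the antenna noise is white Gaussian. Any uplink protocol that uses ideal beams can be run with one-bit beams and at most $C$ times the power of each client, with the same joint law of all received signals.*

Part (b) allows any coding, scheduling, local training and aggregation rule, including over-the-air computation. Its constant does not depend on $N$, $N_c$, $B$ or $M$.

One cannot prove Theorem III.2 by approximating the target, because additional lobes are sometimes unavoidable.

**Proposition III.4 (No two-sided version).** *For $D=1$ and $m=M=16^p$, there is $S$ with $\langle S\rangle_m=1$ such that any one-bit beam with $C_*^{-1}(1+S)\le|A_x|^2\le C_*(1+S)$ has $C_*\ge p/8$.*

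## IV. Optimal Penalty and Convergence

### A. The Optimal Harmonic-Mean Penalty

Take $m_l=\min\{M_l,\lceil1/\sigma_J\rceil\}$, with $m=\mathbf M$ when $\sigma_J=0$. Let $W(Q)$ be the sum of $W_{i,n}$ over the pairs with $\theta_{i,n}\in Q$. Define
$$\Phi^\star=\frac1{J_m}\Big(\sum_{Q\in\mathcal Q_m}\sqrt{W(Q)}\Big)^2. \tag{5}$$

**Theorem IV.1 (Penalty law).** *Every ideal beam satisfies $\Phi(v)\ge42^{-D}\Phi^\star$. There is a one-bit beam with $\Phi(x)\le C\Phi^\star$ and $\sigma_H^2(x)\le C$.*

By Cauchy–Schwarz, $\Phi^\star\le\sum_{i,n}W_{i,n}$. Thus no amount of squint or jitter makes the optimal penalty diverge.

### B. Non-convex Convergence

Combining Theorem IV.1 with standard arguments for SGD (cf. [18], [19]) gives the following bounds.

**Theorem IV.2 (Rounds under the best beam).** *Let $\varepsilon\le L\Delta/8$.*

*(a) With the one-bit beam of Theorem IV.1 and a suitable constant stepsize, iteration (2) achieves (1) whenever*
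$$T\ge CL\Delta\left(\frac1\varepsilon+\frac{\Phi^\star+(\sigma^2+G^2)/N}{\varepsilon^2}\right).$$

*(b) Let (2) use a fixed stepsize and ideal beams, each chosen from the history of earlier rounds. If it achieves (1) on every problem satisfying A1–A3, then*
$$T\ge cL\Delta\left(\frac1\varepsilon+\frac{\Phi^\star+\sigma^2/N}{\varepsilon^2}\right).$$

The bounds match whenever $G^2\le C(\sigma^2+N\Phi^\star+N\varepsilon)$. Part (a) has no bias floor and no stability threshold on the jitter.

## V. Design Laws and Physical Parameterization

### A. Squint, Jitter and Bandwidth

**Proposition V.1 (Separated clients).** *Let $D=1$ and $N_c\ge M$, with subcarrier spacing $B/N_c$ and $W_{i,n}=W_i/N_c$. If no cell is met by two clients, then*
$$\Phi^\star\asymp\Big(\sum_i\sqrt{W_i\,\big(M^{-1}+\sigma_J+\beta|\vartheta_i|\big)}\Big)^2.$$

Aperture, jitter and squint therefore enter as three widths that add.

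Consider one client at $\vartheta\ne0$ with exact gradients. At fixed transmit power the noise weight is $W_0B$, and a round takes time proportional to $d/B$. By Theorem IV.2, the training time of (2) under the best beam has order
$$\frac{dL\Delta}{\varepsilon}\left[\frac1B+\frac{W_0}{\varepsilon}\Big(\frac1M+\sigma_J+\frac{|\vartheta|B}{f_c}\Big)\right].$$
This expression is minimized at
$$B^\star=\min\Big\{f_c,\sqrt{\varepsilon f_c/(W_0|\vartheta|)}\Big\}. \tag{6}$$
A steered beam meets its first null at $B=2f_c/(M|\vartheta|)$, which shrinks as the array grows. In contrast, $B^\star$ does not depend on $M$, and the time grows at most linearly beyond it.

### B. An Exact Constant for Large Arrays

The constants in the proof of Theorem III.2 are very poor. In the regime of small fractional bandwidth and strong squint, the true loss is moderate. It equals the narrowband quantization loss of [9], about 3.9 dB.

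**Proposition V.2 (Exact loss).** *Let $D=1$ and $\sigma_J=0$. Fix weights $W_i>0$ and directions such that $1,\vartheta_1,\dots,\vartheta_N$ are linearly independent over $\mathbb Q$. Spread $W_i$ uniformly over the arc $I_i=\{\gamma\vartheta_i:|\gamma-1|\le\beta/2\}$, so that $\Phi(v)=\sum_iW_i|I_i|^{-1}\int_{I_i}|A_v|^{-2}$. Put $\Phi^\circ=\beta(\sum_i\sqrt{W_i|\vartheta_i|})^2$. As $\beta\to0$ and $M\beta\to\infty$,*
$$\min_{\rm ideal}\Phi=(1+o(1))\,\Phi^\circ,\qquad\min_{\text{one-bit}}\Phi=\Big(\frac{\pi^2}4+o(1)\Big)\Phi^\circ.$$

## VI. Conclusion

Optimizing the beam changes the three design conclusions of [1] as follows.

- *Spectral holes:* Holes caused by squint are avoidable with one-bit phases, at a bounded cost relative to any beam. The penalty that remains is (5).
- *Bandwidth:* A limit persists for iteration (2), but it is the gradual tradeoff (6) and is unrelated to the first null.
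- *Bias:* Neither squint nor jitter makes biased aggregation necessary for convergence.

The results assume line-of-sight propagation, and Theorem IV.2(b) concerns iteration (2) only. Theorem III.2 is an existence result. Its best constant, and a practical algorithm that approaches that constant, remain open.

## Appendix A: Proof of Lemma III.1

On an interval $I$ of length $1/m_l$, a smooth function satisfies $\sup_I|P|\le m_l\int_I|P|+\int_I|P'|$. Apply this along each axis to $P=|A_v|^2*\psi_\tau$ and sum over cells:
$$\langle P\rangle_m\le\sum_{U\subseteq\{1,\dots,D\}}\|\partial_UP\|_1\prod_{l\in U}m_l^{-1},\qquad\partial_U=\prod_{l\in U}\partial_l.$$
If $m_l=M_l$, place $\partial_l$ on $|A_v|^2$. By the product rule, Cauchy–Schwarz and Parseval, it costs a factor of at most $4\pi M_l$. Otherwise place it on $\psi_\tau$, where it costs at most $1/\tau\le m_l$. The sum is at most $(1+4\pi)^D\|v\|_2^2$. ∎

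## Appendix B: Proof of Theorem III.2

We use two published results.

- **Flat polynomials** [11, Thm. 1.1]. There is $\kappa_0>0$ such that every length $q\ge3$ admits signs with $\kappa_0\le q^{-1/2}|\sum_{k<q}\pm e(k\theta)|\le1/\kappa_0$ for all $\theta$. Products of these give flat one-bit beams on boxes.
- **Spencer's theorem** [16] (see also [11, Cor. 4.2]). For any $n\times p$ matrix with entries in $[-1,1]$ and $p\le n$, some sign vector has inner product at most $C\sqrt{p\log(2n/p)}$ in modulus with every row. In particular, the bound $C(pn)^{1/4}$ holds.

**Lemma B.1 (Rounding near a vertex).** *Let $\tau>0$, and let $y\in[-1,1]^\Lambda$ satisfy $\sum_k(1-|y_k|)\le\tau M$. Then some $z\in\{\pm1\}^\Lambda$ has $\sup|A_z-A_y|\le C\tau^{1/4}\sqrt M$.*

*Proof.* By Bernstein's inequality on each axis, the supremum of an array factor is at most $2^D$ times its maximum on the grid with spacings $1/(8M_l)$. Real and imaginary parts on this grid give $n=2\cdot8^DM$ linear forms with coefficients in $[-1,1]$.

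Write $y_k=\pm(1-2p_k)$ with $0\le p_k\le\frac12$, so that $\sum p_k\le\tau M$. At arbitrarily small cost, round each $p_k$ down to a multiple of $2^{-j_0}$. Following [17], remove one binary digit at a time, for $j=j_0,\dots,1$.

At stage $j$, at most $\min\{M,2^j\tau M\}$ of the $p_k$ are odd multiples of $2^{-j}$. Change these by $\pm2^{-j}$ using Spencer's signs. Negate all the signs if necessary, so that $\sum p_k$ does not increase. The $p_k$ stay in $[0,1]$, and each form changes by at most $C2^{-j}(2^j\tau M^2)^{1/4}$. At the end all $p_k\in\{0,1\}$. Summing over $j$ gives the bound. ∎

Steps 1–5 treat $m=\mathbf M$. They use a parameter $\delta\in(0,\frac1{10}]$, which is fixed in Step 5. Until then, the constants $c,C$ do not depend on $\delta$.

*Step 1: Flat carrier and envelopes.* Put $s_l=\lfloor\delta M_l\rfloor+1$, so that $s_l\le M_l$ and $J_s\ge\delta^DM$. The box $\Lambda'=\prod_l\{s_l-1,\dots,M_l-s_l\}$ has sides of length at least $\max\{3,0.8M_l\}$. Hence there is a polynomial $F$ with coefficients $\pm M^{-1/2}$ on $\Lambda'$ and $\kappa\le|F|\le1/\kappa$, where $\kappa>0$ depends only on $D$.

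Let $K$ be the Jackson kernel proportional to $\prod_l(\sin\pi p_ly_l/\sin\pi y_l)^{2D+4}$, where $p_l=\lceil s_l/(D+2)\rceil$, normalized to integral one. It is even and nonnegative, and its frequencies satisfy $|k_l|<s_l$. Its $l$th normalized factor is at most $Cs_l(1+s_l\operatorname{dist}(y_l,\mathbb Z))^{-2D-4}$. Therefore
$$\int K(y)(1+|y|_s)^{D+2}\,dy\le C_2. \tag{7}$$

Call $h$ *Hermitian* if $h(-\theta)=\overline{h(\theta)}$. For such $h$, the polynomial
$$\mathcal Th=F\cdot(K*h)$$
has real coefficients supported in $\Lambda$. Its $k$th coefficient has the form $\int hL_k$ with $|L_k|\le1/\kappa$. Also $\mathcal T1=F$.

An *envelope* is an even function $a\ge0$ with $a(\theta)\le(1+|\theta-\theta'|_s)^Da(\theta')$ for all $\theta,\theta'$. It is continuous, and integrating over a unit ball gives $\sup a\le2^D\sqrt M\|a\|_2$. Any bounded function $E$ is dominated in modulus by the envelope
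$$E^\sharp(\theta)=\sup_y\frac{\max\{|E(y)|,|E(-y)|\}}{(1+|\theta-y|_s)^D},$$
a symmetrized Peetre maximal function. Bound its square by a sum over the cells of $\mathcal Q_{\mathbf M}$ and their reflections, which have $s$-diameter at most one. Since $\int(1+|\theta|_s)^{-2D}d\theta\le C/J_s$, we obtain
$$\|E^\sharp\|_2^2\le C\delta^{-D}\langle|E|^2\rangle_{\mathbf M}. \tag{8}$$

*Step 2: The twist.* Let $h=\rho u$ be continuous and Hermitian, with $\rho\ge1$ and $|u|=1$. Let $a$ be an envelope and let $r\ge1$. All distances below refer to $|\cdot|_s$.

Cut axis $l$ into $\lceil s_l/r\rceil$ equal intervals, and call the resulting boxes *blocks*. A block has diameter at most $r$ and volume at most $r^D/J_s$. Each of its sides is a full circle or has length at least $r/2$. So a ball of radius $O(r)$ meets $O(1)$ blocks.

For a block $Q$, let $\chi_Q(\theta)=(1-\operatorname{dist}(\theta,Q)/r)_+$. Call $Q$ *exceptional* if $\chi_Q(\theta)\chi_Q(-\theta)\ne0$ for some $\theta$. In that case $|2\theta|_s\le3r$, so $Q$ is within distance $3r$ of $\{0,\frac12\}^D$. There are thus $O(1)$ exceptional blocks. Call $Q$ *active* if it is not exceptional and contains a point where $a>\rho$.

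Define a Lipschitz path from $0$ to $2$ by
$$\zeta(y)=4\mathrm iy\quad(0\le y\le\tfrac12),\qquad\zeta(y)=2\exp\big(\mathrm i\pi(1-y)\big)\quad(\tfrac12\le y\le1).$$
Along the whole path, $1\le|1\pm\zeta|\le3$. With independent uniform signs $\omega_Q$, set
$$Z(\theta)=\prod_{Q\text{ active}}\Big(1+\omega_Q\big[\zeta(\chi_Q(\theta))+\overline{\zeta(\chi_Q(-\theta))}\big]\Big).$$
At most one term in each bracket is nonzero, and only $O(1)$ factors differ from one at any point. Hence $Z$ is Hermitian and, for some $C_0\ge1$,
$$\mathbb EZ=1,\qquad1\le|Z|\le C_0,\qquad|Z(\theta)-Z(\theta')|\le C_0\min\{1,|\theta-\theta'|_s/r\}. \tag{9}$$

The *twist of $h$ toward $a$ at scale $r$* is $h'=\rho'u'$, where
$$\rho'=\rho\,(|Z|-1)+\max\{\rho,a\},\qquad u'=uZ/|Z|. \tag{10}$$
It is continuous and Hermitian, and $\rho'\ge\max\{\rho,a\}$. Its increment is
$$h'-h=h(Z-1)+(a-\rho)_+\,uZ/|Z|. \tag{11}$$

This increment has mean zero on every non-exceptional block. For the first term, this follows from (9). The second term vanishes on a non-exceptional block unless the block is active. On an active block $Q$, the factor belonging to $Q$ is $1+2\omega_Q\in\{3,-1\}$. Its phase is $\omega_Q$, so $\mathbb E[Z/|Z|]=0$ there.

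*Step 3: Repeated twists stay regular.* Put $C_1=\exp(2C_0)$, $R=4C_0(C_1C_2)^2$ and $r_t=R^{t+1}$. Start from $h_0=1$, and let $h_{t+1}$ be a twist of $h_t=\rho_tu_t$ at scale $r_t$, with any envelope and any signs. Writing $\ell=|\theta-\theta'|_s$, we claim that
$$\rho_t(\theta)\le C_1(1+\ell)^{D+1}\rho_t(\theta'),\qquad|u_t(\theta)-u_t(\theta')|\le2C_0\ell/R. \tag{12}$$

The map $z\mapsto z/|z|$ is 1-Lipschitz on $|z|\ge1$. The second inequality therefore follows by summing (9) over the scales.

For the first, suppose that $\rho(\theta)\le P\rho(\theta')$ with $P\ge(1+\ell)^D$. Then $a(\theta)\le Pa(\theta')$ as well, and (10) gives
$$\rho'(\theta)\le P\big[\rho'(\theta')+\rho(\theta')|Z(\theta)-Z(\theta')|\big]\le P\rho'(\theta')\big(1+|Z(\theta)-Z(\theta')|\big).$$
By induction,
$$\frac{\rho_t(\theta)}{\rho_t(\theta')}\le(1+\ell)^D\prod_{j\ge0}\big(1+C_0\min\{1,\ell/r_j\}\big).$$
The factors with $r_j\le\ell$ are each at most $R$, so their product is at most $1+\ell$. The remaining ratios $\ell/r_j$ sum to at most $2$, so those factors contribute at most $C_1$. This proves (12).

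By (7), (12) and Jensen's inequality, $\rho_t/(C_1C_2)\le K*\rho_t\le C_1C_2\rho_t$. By (7) and (12) again,
$$|K*h_t-u_t\,(K*\rho_t)|\le\frac{2C_0C_1C_2}{R}\,\rho_t=\frac{\rho_t}{2C_1C_2}.$$
Consequently there is $c_1>0$, depending only on $D$, with
$$2c_1\rho_t\le|\mathcal Th_t|\le C\rho_t\qquad\text{for all }t. \tag{13}$$

*Step 4: Clipping converges quadratically.* Consider one twist of $h_t$ toward $a$ at scale $r=r_t$. If $Z(\theta)\ne1$, then by evenness $\theta$ is within distance $2r$ of a point where $a>\rho_t$. By (12) and the envelope property, $\rho_t(\theta)\le Cr^{2D+1}a(\theta)$. So (11) gives $|h_{t+1}-h_t|\le Cr^{2D+1}a$ everywhere.

The $k$th coefficient of $\mathcal T(h_{t+1}-h_t)$ is $X_k=\sum_QX_{k,Q}$, where $X_{k,Q}=\int_Q(h_{t+1}-h_t)L_k$. We have
$$|X_{k,Q}|\le b_Q:=Cr^{2D+1}\int_Qa,\qquad\sum_Qb_Q^2\le Cr^{5D+2}\|a\|_2^2/J_s.$$
Each $X_{k,Q}$ depends on $O(1)$ signs, and each sign affects $O(1)$ blocks. The non-exceptional blocks can therefore be split into $O(1)$ classes, within each of which the variables are independent and have mean zero. The sum over a class has fourth moment at most $3(\sum b_Q^2)^2$. Each of the $O(1)$ exceptional terms is at most $(\sum b_Q^2)^{1/2}$ in modulus.

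Minkowski's inequality now gives $\mathbb E|X_k|^4\le C(\sum b_Q^2)^2$. Summing over $k$ shows that some choice of signs satisfies
$$\sum_{k\in\Lambda}|X_k|^4\le C\delta^{-2D}r_t^{10D+4}\|a\|_2^4/M. \tag{14}$$

We now run the iteration. Let $a_0=\nu(\sqrt S)^\sharp$, with $\nu>0$ chosen below. At stage $t$, stop if $a_t\le\rho_t$ everywhere. Otherwise twist toward $a_t$ with signs satisfying (14), and split
$$\mathcal T(h_{t+1}-h_t)=U_t+E_t.$$
Here $U_t$ keeps the coefficients of modulus at most $\delta2^{-t-1}M^{-1/2}$, and $E_t$ keeps the others. The next envelope is $a_{t+1}=2^{t+1}E_t^\sharp/c_1$.

By construction, $\|E_t\|_2^2\le4^{t+1}\delta^{-2}M\sum_k|X_k|^4$. Together with (8), Lemma III.1 and (14), this gives
$$\|a_{t+1}\|_2\le\Gamma^{t+1}\|a_t\|_2^2,$$
where $\Gamma\ge2$ depends only on $D$ and $\delta$. The numbers $z_t=\Gamma^{t+2}\|a_t\|_2$ thus satisfy $z_{t+1}\le z_t^2$. By (8), we can choose $\nu=\nu(D,\delta)$ so that $z_0\le\frac12$. If the iteration never stopped, $\sup a_t$ would tend to zero. Since $\rho_t\ge1$, it stops at some finite $t^*$.

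Put $\rho=\rho_{t^*}$. Then $\rho\ge a_t$ for all $t\le t^*$, which implies
$$\rho\ge\max\{1,\nu\sqrt S\},\qquad\sum_{t<t^*}|E_t|\le c_1\rho.$$
By (13), the polynomial $Y=F+\sum_{t<t^*}U_t=\mathcal Th_{t^*}-\sum_{t<t^*}E_t$ satisfies
$$c_1\rho\le|Y|\le C\rho. \tag{15}$$

*Step 5: Rounding to signs.* The coefficients of $\sqrt M\,Y$ are real. They are within $\delta$ of $\pm1$ on $\Lambda'$, and within $\delta$ of zero on the remaining indices, of which there are at most $2D\delta M$. Divide them by $1+\delta$ and apply Lemma B.1 with $\tau=(2D+2)\delta$. This gives a one-bit beam $x$ with
$$\sup\big|A_x-Y/(1+\delta)\big|\le C\delta^{1/4}.$$
Since $c_1$ does not depend on $\delta$, we may fix $\delta=\delta(D)$ so that the right side is at most $c_1/4$. Then (15) and $\rho\ge1$ give $|A_x|\asymp\rho$. This proves (3). Inequality (4) follows from (12) and $|\cdot|_s\le|\cdot|_{\mathbf M}$.

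*Step 6: Coarser resolutions.* Let $m$ be arbitrary and let $0<\delta'\le1/(3D)$. If $3m_l>\delta'M_l$, set $m'_l=M_l$. Otherwise set $m'_l=3m_l$. Then $\max\{3,m_l\}\le m'_l\le3m_l/\delta'$, and $q_l=\lfloor M_l/m'_l\rfloor$ is either $1$ or at least $3$.

A cell of $\mathcal Q_m$ meets at most $3^DJ_{m'}/J_m$ cells of $\mathcal Q_{m'}$, so $\langle S\rangle_{m'}\le3^D$. Apply Steps 1–5 to the array of size $m'$ and the target $3^{-D}S$, obtaining a beam $x'$. Let $F'$ be the array factor of a flat one-bit beam of size $q$. Then
$$A_{x'}(\theta)\,F'(m'_1\theta_1,\dots,m'_D\theta_D)$$
is the array factor of a one-bit beam on a sub-box of $\Lambda$ with at least $(1-D\delta')M$ elements. Its modulus is $\asymp|A_{x'}|\ge c$, with constants independent of $\delta'$.

Extend its signs by zeros to $\Lambda$ and apply Lemma B.1 with $\tau=D\delta'$. For small enough $\delta'=\delta'(D)$, the resulting one-bit beam has $|A_x|\asymp|A_{x'}|$. Both (3) and (4) follow, since $|\cdot|_{m'}\le(3/\delta')|\cdot|_m$. ∎

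## Appendix C: Proofs of Corollary III.3 and Proposition III.4

*Corollary III.3.* By Lemma III.1, the function $S=14^{-D}\mathbb E|A_v|^2$ has $\langle S\rangle_{\mathbf M}\le1$. Theorem III.2 gives (a).

For (b), whenever the protocol selects $v$, the server uses the corresponding $x$ and announces the ratios $A_v(\theta_{i,n})/A_x(\theta_{i,n})$. Client $i$ multiplies its symbol on subcarrier $n$ by this ratio, whose squared modulus is at most $1/c$. Its contribution to the array output is then unchanged. Both beams have unit norm, so the output noise has the same law. ∎

*Proposition III.4.* Let $S=M/(2p)$ on the $2p$ cells containing $\pm4^{-j}$, $1\le j\le p$, and let $S=0$ elsewhere. We use the classical Riesz product
$$P_k=\prod_{j=1}^p\big(1+\cos(2\pi k4^{-j}+\varphi_j)\big)\ge0.$$
Its frequencies $\sum_j\epsilon_j4^{-j}$, with $\epsilon_j\in\{0,\pm1\}$, are distinct multiples of $1/M$ modulo one. Hence $\sum_{k<M}P_k=M$ and $\sum_kx_kP_k\le\sqrt M$.

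Expand the product. For suitable $\varphi_j$, the frequencies $\pm4^{-j}$ contribute $\sum_j|A_x(4^{-j})|\ge\sqrt{pM/(2C_*)}$. The others contribute at most $2^p\sqrt{C_*}$ in modulus. Thus $\sqrt{p/(2C_*)}\le1+2^{-p}\sqrt{C_*}$, which forces $C_*\ge p/8$. ∎

## Appendix D: Proof of Theorem IV.1

*Lower bound.* Put $\tau=3\sigma_J/2$. Since $\frac12\le\gamma_n\le\frac32$, we have $\psi_{\gamma_n\sigma_J}\le3^D\psi_\tau$. Therefore
$$\mu_{i,n}^2\le\mathbb E(H^{(n)}_{i,t})^2\le3^D(|A_v|^2*\psi_\tau)(\theta_{i,n}).$$
Let $b_Q=3^D\sup_Q(|A_v|^2*\psi_\tau)$. Lemma III.1 gives $\sum_Qb_Q\le42^DJ_m$. By Cauchy–Schwarz,
$$\Big(\sum_Q\sqrt{W(Q)}\Big)^2\le\sum_Q\frac{W(Q)}{b_Q}\sum_Qb_Q\le42^DJ_m\Phi(v).$$

*Upper bound.* Apply Theorem III.2 with $S=J_m\sqrt{W(Q)}/\sum_{Q'}\sqrt{W(Q')}$ on each cell $Q$. By (4), the ratio $H^{(n)}_{i,t}/|A_x(\theta_{i,n})|$ lies between $1/Y$ and $Y$, where $Y=C(1+|\gamma_n\xi_{i,t}|_m)^{D+1}$. Since $m_l\sigma_J\le2$, we have $\mathbb EY^2\le C$. Jensen's inequality gives
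$$\mu_{i,n}\ge c|A_x(\theta_{i,n})|,\qquad\mathbb E(H^{(n)}_{i,t})^2\le C|A_x(\theta_{i,n})|^2.$$
Hence $\sigma_H^2(x)\le C$. By (3), $\Phi(x)\le C\sum_{i,n}W_{i,n}/S(\theta_{i,n})=C\Phi^\star$. ∎

## Appendix E: Proof of Theorem IV.2

Compensation multiplies $g_{i,t}$ by an independent random diagonal matrix $D_i$ with mean $I$. Conditionally on the past, $\hat g_t$ is therefore unbiased, and
$$\mathbb E\|\hat g_t-\nabla f(w_t)\|^2=\Phi(v)+\frac1{N^2}\sum_i\Big(\mathbb E\|g_{i,t}-\nabla f_i(w_t)\|^2+\mathbb E\|(D_i-I)g_{i,t}\|^2\Big). \tag{16}$$

*Part (a).* Put $V=\Phi^\star+(\sigma^2+G^2)/N$. The last expectation in (16) is at most $\sigma_H^2\mathbb E\|g_{i,t}\|^2$. By Theorem IV.1, A2 and A3, $\mathbb E\|\hat g_t\|^2\le C_3(\|\nabla f(w_t)\|^2+V)$. For $\eta\le1/(C_3L)$, smoothness and telescoping give
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\eta T}+C_3L\eta V.$$
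Take $\eta=\min\{1,\varepsilon/(2V)\}/(C_3L)$.

*Part (b).* For $0<\lambda\le L$, let every $f_i$ equal $\frac\lambda2\|w-w^*\|^2$, where $\|w_0-w^*\|^2=2\Delta/\lambda$. Let the gradient noise have variance exactly $\sigma^2$. Put $V_0=42^{-D}\Phi^\star+\sigma^2/N$ and $y_t=\mathbb E\|\nabla f(w_t)\|^2$. By (16) and Theorem IV.1,
$$y_0=2\lambda\Delta,\qquad y_{t+1}\ge(1-\eta\lambda)^2y_t+\eta^2\lambda^2V_0.$$

First take $\lambda=L$. The term $t=0$ in (1) forces $T\ge2L\Delta/\varepsilon\ge16$.

Next take $\lambda=\min\{L,1/(4\eta T)\}$. Then $y_t\ge\lambda\Delta$ for all $t<T$, so $\lambda\Delta\le\varepsilon<L\Delta$. It follows that $\eta\ge\Delta/(4T\varepsilon)$ and $\eta LT\ge2$.

Finally take $\lambda=L$ again. For $0\le j\le1/(4\eta L)$, we have $(1-\eta L)^{2j}\ge\frac12$. Unrolling the recursion gives $y_t\ge\eta LV_0/8$ for all $t\ge T/2$. At least a third of the indices are of this kind, so
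$$\varepsilon\ge\eta LV_0/24\ge L\Delta V_0/(96T\varepsilon).$$
The two lower bounds on $T$ together prove (b). ∎

## Appendix F: Proofs of Propositions V.1 and V.2

*Proposition V.1.* Put $\ell_i=m\beta|\vartheta_i|$. Client $i$ meets at most $\ell_i+2$ cells, and each carries weight at most $W_i\min\{1,2/\ell_i\}$. Over these cells, $\sum\sqrt{W(Q)}$ is at most $\sqrt{W_i(\ell_i+2)}$ and at least $W_i/\max\sqrt{W(Q)}$. It is therefore $\asymp\sqrt{W_i(1+\ell_i)}$. Insert this in (5) and use $1/m\asymp1/M+\sigma_J$. ∎

*Proposition V.2, lower bounds.* For small $\beta$ the arcs are disjoint. Put $E_i=\int_{I_i}|A_v|^2$ and $E=\sum_iE_i\le1$. Two applications of Cauchy–Schwarz give
$$\Phi(v)\ge\sum_iW_i|I_i|/E_i\ge\Phi^\circ/E.$$
It remains to show that $E\le4/\pi^2+o(1)$ uniformly over one-bit beams $x$.

For $k\in\mathbb Z$, define
$$b_i(k)=\int_{I_i}A_x(\theta)e(-k(\theta-\vartheta_i))\,d\theta,\qquad z_k=\sum_ib_i(k)e(-k\vartheta_i).$$
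Parseval gives $\|b_i\|_2^2=E_i$ and $\|b_i(\cdot+j)-b_i\|_2\le2\pi j\beta\sqrt{E_i}$ for $j\ge0$. Moreover,
$$E=\sum_{k=0}^{M-1}x_kz_k\le M^{-1/2}\sum_{k=0}^{M-1}|\operatorname{Re}z_k|.$$

For independent uniform phases $U_i$ and $y\in\mathbb C^N$, rotation invariance gives $\mathbb E|\operatorname{Re}\sum y_iU_i|=\frac2\pi\mathbb E|\sum y_iU_i|\le\frac2\pi\|y\|_2$. Fix $\tau>0$. By Weyl's equidistribution theorem and equicontinuity on the unit sphere, there is an integer $p$ with
$$\frac1p\sum_{j=0}^{p-1}\Big|\operatorname{Re}\sum_iy_ie(-j\vartheta_i)\Big|\le\Big(\frac2\pi+\tau\Big)\|y\|_2\qquad\text{for all }y\in\mathbb C^N.$$
Each index in $[0,M)$ lies in $p$ of the windows $\{k,\dots,k+p-1\}$ with $-p<k<M$. On each window, replace $b_i(k+j)$ by $b_i(k)$ and apply the last inequality. Cauchy–Schwarz then gives
$$E\le\sqrt{1+p/M}\,\Big(\frac2\pi+\tau+2\pi p\beta\sqrt N\Big)\sqrt E.$$
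Take the limit, and then let $\tau\to0$.

*Proposition V.2, upper bounds.* We use quadratic phases on subarrays. Split $[0,1]$ into intervals with centers $c_i$ and lengths $t_i\propto\sqrt{W_i|\vartheta_i|}$. Fix a small $\tau>0$. Let $\chi_i$ be a smooth $[0,1]$-valued function supported inside the $i$th interval and equal to one on $|y-c_i|\le(1-\tau)t_i/2$. Put $q_i=|\vartheta_i|/((1-\tau)t_i)$. For a fixed trigonometric polynomial $P$ with $|P|\le1$, define
$$y_k=\sum_i\chi_i(k/M)\,P\Big(\vartheta_ik+\tfrac12\beta Mq_i(k/M-c_i)^2\Big).$$

Let $\theta\in I_i$. Expand $P$ into harmonics and apply Poisson summation to $A_y(\theta)$. By rational independence, $j\vartheta_{i'}+\vartheta_i$ is an integer only for $(i',j)=(i,-1)$. Except for that term with Poisson index zero, each integral with Poisson index $n$ has phase derivative at least a fixed multiple of $M(1+|n|)$ once $\beta$ is small. Integrating by parts twice shows that these terms contribute $O(1/M)$ in total.

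The remaining integral has its stationary point at $c_i+(\theta-\vartheta_i)/(\beta q_i)$, where $\chi_i=1$. Since $M\beta\to\infty$, stationary phase gives, uniformly on $I_i$,
$$\frac{|A_y(\theta)|^2}M=(1+o(1))\frac{|\hat P(-1)|^2}{\beta q_i}.$$
The weights $y/\sqrt M$ therefore have penalty $(1+o(1))\Phi^\circ/((1-\tau)|\hat P(-1)|^2)$.

For ideal beams take $P(u)=e(-u)$. Since $\|y\|_2^2\le M$, normalizing can only lower the penalty.

For one-bit beams, let $P$ be a Fejér mean of $\operatorname{sign}\cos2\pi u$ with $\hat P(-1)\ge2/\pi-\tau$. Then $y\in[-1,1]^M$, and Lemma B.1 rounds it to signs with uniform error $O(\sqrt M)$. This is negligible compared with $\sqrt{M/\beta}$. Letting $\tau\to0$ completes the proof. ∎
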